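\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\title[A short proof for Hankel type random matrices]{A short proof of the
spectral limit theorem for Hankel type random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hankel matrix, Reverse Circulant matrix, limiting spectral
distribution, method of moments}
\subjclass[2020]{Primary 60B20; secondary 15B52, 60B10.}

\begin{document}

\begin{abstract}
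We give a short, self-contained proof of a theorem of Basak, Bose and
Mukherjee: for $0<\theta<\infty$, the matrices
$n^{-1/2}((x_{(i+j)\bmod\lfloor n/\theta\rfloor}))$ have an almost sure
limiting spectral distribution, which is continuous in $\theta$. As in their
theorem, the $x_i$ are independent with mean zero and variance one, and either
are identically distributed or have uniformly bounded moments of each order.
Their moment formula, and their description of the limit for integer $\theta$,
follow from the same computation.
\end{abstract}
\maketitle

\section{Introduction}

Let $A_n$ be a real symmetric random matrix of order $n$, with eigenvalues
$\lambda_1\le\dots\le\lambda_n$. Its \emph{Empirical Spectral Distribution}
(ESD) is
\[
F^{A_n}(x):=\frac1n\,\#\{i:\lambda_i\le x\}.
\]
If, with probability one, $F^{A_n}$ converges weakly to a non-random
distribution function $F$, we call $F$ the \emph{limiting spectral
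distribution} (LSD) of $\{A_n\}$.

The LSD is known to exist for many \emph{patterned matrices}
$n^{-1/2}((x_{L(i,j)}))$, built from an independent \emph{input sequence}
$\{x_i\}$ and a \emph{link function} $L$. See \cite{BM02} for the Reverse
Circulant matrix, \cite{BDJ06,HM05} for the Toeplitz matrix, \cite{BDJ06} for
the Hankel matrix, \cite{LW11} for band versions, and \cite{BS08} for a general
theory. Recently Bose and Vishwakarma \cite{BV26} rederived the Hankel limit by
splitting the matrix into a Reverse Circulant and a left skew-circulant part.

This note concerns the matrices
\begin{equation}\label{eq:model}
A_n=\frac1{\sqrt n}\bigl(\bigl(x_{(i+j)\bmod m}\bigr)\bigr)_{1\le i,j\le n},
\qquad \theta_n:=\frac nm\to\theta\in(0,\infty),
\end{equation}
where $m=m_n$ is a sequence of positive integers. Basak, Bose and Mukherjee
\cite{BBM15} introduced them with $m=\lfloor n/\theta\rfloor$, and remarked
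that their arguments extend to \eqref{eq:model}. Their choice gives the Hankel
pattern for $\theta\le1/2$ and the Reverse Circulant pattern for $\theta=1$.
Their main theorem says that, under any of Assumptions 1--3 below, the LSD
exists, has explicit moments that do not depend on the input, and is continuous
in $\theta$.

The proof in \cite{BBM15}, the only one we know for general $\theta$, replaces
each congruence modulo $m$ by a family of equations, one for each possible
multiple of $m$. The range of these multiples jumps when $2\theta$ is an
integer. That case needs three subsequences of $n$, a boundary estimate to
reconcile their limits, and separate arguments for left and right continuity.
The reduction to pair-matched words, the fourth moment estimate behind almost
sure convergence, and the truncation are taken from \cite{BS08}.

We also use the method of moments, but simplify its two substantial steps.

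First, we never turn congruences into equations. Once the generating vertices
of a circuit are chosen, every other vertex has a prescribed residue, and the
representatives of these residues can be chosen \emph{independently of one
another}. The number of choices is therefore an exact product, for all $n$ and
$m$ (Lemma~\ref{lem:count}). One application of bounded convergence then gives
both the limit in $n$ and the continuity in $\theta$, with no exceptional
values of $\theta$ and no subsequences. Representatives of residue classes are
already counted in \cite[Section~4]{BBM15}, for Catalan words, for integer
$\theta$ dividing $n$, and for an upper bound on the moments. Our observation
is that a single such count covers all pair-matched words and all $\theta$.

Second, we prove the fourth moment estimate by counting quadruples of circuits
once forwards and once backwards, and multiplying the two bounds
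(Lemma~\ref{lem:four}). The estimate itself is known from \cite{BDJ06,BS08}.
The closest argument is that of Liu and Wang \cite{LW11}. Like ours, it gains
from the fact that each circuit closes up, but it treats three cases according
to the number of distinct input variables involved. Counting in both
directions removes this case analysis.

The language of circuits and words, the linear forms and alternating sums used
below, and the truncation argument come from \cite{BDJ06,BS08}. No result of
those papers or of \cite{BBM15} is assumed. Besides basic probability, we use
only the moment convergence theorem and the Hoffman--Wielandt inequality.

Section~\ref{sec:prelim} fixes the notation and states the results.
Section~\ref{sec:lsd} proves the main theorem. In Section~\ref{sec:words} we
read off the LSD for integer $\theta$, and obtain a closed formula for the
Catalan word limits, which are computed by a recursion in \cite{BBM15}.

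\section{Preliminaries and Main Results}\label{sec:prelim}

Write $\beta_h(A_n)=n^{-1}\tr A_n^h$ for the $h$-th moment of the ESD. We use
the moment convergence theorem in the following form; see
\cite[Section~3.3]{Dur19}.

\begin{lemma}\label{lem:moments}
Let $F_n$ be distribution functions with
$\int x^h\,dF_n\to\beta_h\in\R$ for every $h\ge1$. If $\beta_{2k}\le(Ck)^k$ for
some $C$ and all $k\ge1$, then exactly one distribution function $F$ has
moments $\{\beta_h\}$, and $F_n\to F$ weakly.
\end{lemma}

Throughout, $x_0,x_1,\dots$ are independent real random variables with mean $0$
and variance $1$. As in \cite{BBM15}, one of the following is imposed.

\medskip
\noindent\textbf{Assumption 1.} The $x_i$ are uniformly bounded.

\smallskip
\noindent\textbf{Assumption 2.} The $x_i$ are identically distributed.

\smallskip
\noindent\textbf{Assumption 3.} $\sup_i\E|x_i|^h<\infty$ for each $h\ge1$.
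\medskip

Let $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ may depend on $h$ or $k$, on
the sequence $\{\theta_n\}$ and on the bounds in Assumption 3, but not on $n$.
In particular $m=O(n)$ and $\lceil\theta_n\rceil=O(1)$.

A \emph{circuit} of length $h$ is a map $\pi:\{0,\dots,h\}\to[n]$ with
$\pi(h)=\pi(0)$. Its \emph{labels} are $s_j=(\pi(j-1)+\pi(j))\bmod m$ for
$1\le j\le h$. With $X_\pi=x_{s_1}\cdots x_{s_h}$, we have
\begin{equation}\label{eq:trace}
\beta_h(A_n)=n^{-1-h/2}\sum_\pi X_\pi .
\end{equation}
The starting point $\pi(0)$ and the labels determine each $\pi(j)$ modulo $m$,
and a residue class has at most $\lceil\theta_n\rceil$ elements in $[n]$. Hence
\begin{equation}\label{eq:lifts}
\text{only $O(1)$ circuits have a given starting point and given labels.}
\end{equation}
Also, by telescoping, the labels of a circuit satisfy
\begin{equation}\label{eq:close}
s_1-s_2+\dots+(-1)^{h-1}s_h\equiv\bigl(1-(-1)^h\bigr)\pi(0)\pmod m .
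\end{equation}

A \emph{pair-matched word} $w$ of length $2k$ is a partition of $[2k]$ into $k$
pairs $(i,j)$, $i<j$, called \emph{matches}. It is written with one letter for
each match, so that $abba$ has the matches $(1,4)$ and $(2,3)$. Let
$\mathcal W_{2k}^{(p)}$ be the set of these words. Let $\Pi^*(w)$ be the set of
circuits of length $2k$ with $s_i=s_j$ for every match $(i,j)$ of $w$. The word
is \emph{symmetric} if each match joins an odd and an even position. There are
$k!$ symmetric words of length $2k$.

The set $S$ of \emph{generating vertices} of $w$ consists of $0$ and the
smaller element of each match. Put $T=[2k-1]\setminus S$, so that $\#S=k+1$ and
$\#T=k-1$. Define linear forms $\ell_0,\dots,\ell_{2k}$ in
$\nu=(\nu_i)_{i\in S}$, from left to right, by
\begin{equation}\label{eq:forms}
\ell_i=\nu_i\quad\text{for }i\in S,\qquad
\ell_j=\ell_{i-1}+\ell_i-\ell_{j-1}\quad\text{for each match }(i,j).
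\end{equation}
By induction, $\ell_j$ involves only the $\nu_i$ with $i\le j$, and its
coefficients are integers with sum $1$. For instance, $abcabc$ has $T=\{4,5\}$,
$\ell_4=\nu_0+\nu_1-\nu_3$, $\ell_5=\nu_2+\nu_3-\nu_0$ and $\ell_6=\nu_0$.

Finally, for $t>0$ and $y\in\R$, let
\begin{equation}\label{eq:d}
d_t(y):=\#\bigl((y+\Z)\cap(0,t]\bigr)=\lfloor t-y\rfloor-\lfloor-y\rfloor
\in\{\lfloor t\rfloor,\lceil t\rceil\},
\end{equation}
and set
\[
\Phi_w(t,u):=\prod_{j\in T}d_t\bigl(t\,\ell_j(u)\bigr),\qquad u\in\R^S .
\]
An empty product equals $1$. We write $U$ for a uniform random point of
$(0,1)^S$.

\begin{theorem}\label{thm:repr}
Let $n/m\to\theta\in(0,\infty)$. For every $w\in\mathcal W_{2k}^{(p)}$, the
limit $p_\theta(w):=\lim_n n^{-k-1}\#\Pi^*(w)$ exists, and
\begin{equation}\label{eq:p}
p_\theta(w)=
\begin{cases}
\E\,\Phi_w(\theta,U)&\text{if $w$ is symmetric},\\
0&\text{otherwise}.
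\end{cases}
\end{equation}
\end{theorem}

Expanding the product in \eqref{eq:p} gives the sum of integrals by which
$p_\theta(w)$ is expressed in \cite{BBM15}; see Proposition~\ref{prop:expand}.
The next statement is the main theorem, \cite[Theorem~2.2]{BBM15}.

\begin{theorem}\label{thm:lsd}
Let $A_n$ be as in \eqref{eq:model}, with input satisfying Assumption $1$, $2$
or $3$.

\noindent
(i) Almost surely, $F^{A_n}$ converges weakly to a distribution function
$F_\theta$ that depends only on $\theta$. It is determined by its moments
\[
\beta_{2k-1}^{(\theta)}=0,\qquad
\beta_{2k}^{(\theta)}=\sum_{w\in\mathcal W_{2k}^{(p)}}p_\theta(w),
\qquad k\ge1 .
\]

\noindent
(ii) The map $\theta\mapsto F_\theta$ is weakly continuous on $(0,\infty)$.
\end{theorem}

Let $\mathcal R$ have the symmetrized Rayleigh density $|x|e^{-x^2}$, $x\in\R$.
We also recover \cite[Theorem~2.3]{BBM15}.

\begin{theorem}\label{thm:integer}
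If $\theta$ is a positive integer, then $F_\theta$ is the distribution function
of $B\sqrt\theta\,\mathcal R$, where $B\sim\mathrm{Ber}(1/\theta)$ is
independent of $\mathcal R$.
\end{theorem}

\section{The LSD}\label{sec:lsd}

We begin with the exact count.

\begin{lemma}\label{lem:count}
For all $n,m\ge1$ and $w\in\mathcal W_{2k}^{(p)}$,
\begin{equation}\label{eq:count}
\#\Pi^*(w)=\sum_{v\in[n]^S}
\I\bigl(\ell_{2k}(v)\equiv v_0\ (\mathrm{mod}\ m)\bigr)\,
\Phi_w\Bigl(\frac nm,\frac vn\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix the values $\pi(i)=v_i$ for $i\in S$. By \eqref{eq:forms} and induction on
$j$, the conditions $s_i=s_j$ hold for all matches if and only if
$\pi(j)\equiv\ell_j(v)\pmod m$ for all $j\notin S$. Each of these congruences
involves just one unknown. For $j\in T$ it has $d_{n/m}(\ell_j(v)/m)$ solutions
in $[n]$. For $j=2k$ the value $\pi(2k)=v_0$ is forced, which gives the
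indicator.
\end{proof}

The next lemma serves both for the limit in $n$ and for continuity in $\theta$.

\begin{lemma}\label{lem:limit}
Let $t_n>0$ with $t_n\to\theta\in(0,\infty)$, and let $U^{(n)}\to U$ almost
surely. Then $\E\,\Phi_w(t_n,U^{(n)})\to\E\,\Phi_w(\theta,U)$.
\end{lemma}

\begin{proof}
No $\ell_j$ is the zero form. So, almost surely, none of the numbers
$\theta\ell_j(U)$ and $\theta-\theta\ell_j(U)$ is an integer. On this event
$\Phi_w$ is constant near $(\theta,U)$, by \eqref{eq:d}. Since
$0\le\Phi_w(t,\cdot)\le\lceil t\rceil^{k-1}$, bounded convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repr}]
Telescoping, and then using \eqref{eq:forms}, we get
\begin{align}\label{eq:tele}
\nu_0-\ell_{2k}&=\sum_{j=1}^{2k}(-1)^{j-1}(\ell_{j-1}+\ell_j)\\
&=\sum_{\text{matches }(i,j)}
\bigl((-1)^{i-1}+(-1)^{j-1}\bigr)(\ell_{i-1}+\nu_i).\notag
\end{align}
If $w$ is symmetric, this form is zero, so the indicator in \eqref{eq:count} is
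always $1$. The vector $\lceil nU\rceil$, rounded coordinatewise, is uniform on
$[n]^S$. Hence, by Lemma~\ref{lem:limit},
\[
n^{-k-1}\#\Pi^*(w)=\E\,\Phi_w\bigl(\theta_n,\lceil nU\rceil/n\bigr)
\to\E\,\Phi_w(\theta,U).
\]

If $w$ is not symmetric, take the largest $i$ for which some match $(i,j)$ has
$j-i$ even. Then $\nu_i$ has coefficient $\pm2$ in \eqref{eq:tele}. Given the
other coordinates of $v$, the indicator in \eqref{eq:count} allows at most two
residues for $v_i$, and so $O(1)$ values. Thus $\#\Pi^*(w)=O(n^k)$.
\end{proof}

We turn to the fluctuations of the moments.

\begin{lemma}\label{lem:four}
Under Assumption $3$, for every $h\ge1$,
\[
\E\bigl[(\beta_h(A_n)-\E\beta_h(A_n))^4\bigr]=O(n^{-2}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:trace}, the left side equals
\begin{equation}\label{eq:four}
n^{-4-2h}\sum_{\pi_1,\dots,\pi_4}\E\prod_{r=1}^4(X_{\pi_r}-\E X_{\pi_r}),
\end{equation}
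and each summand is $O(1)$ by H\"older's inequality. Write the labels of
$\pi_r$ as row $r$ of a $4\times h$ array, and record which labels are equal by
a pattern of letters. There are $O(1)$ patterns. Call a letter \emph{shared} if
it occurs in more than one row. Since the $x_i$ are independent and centered, a
summand vanishes unless every letter occurs at least twice in the array and
every row contains a shared letter.

Fix such a pattern, and fix the four starting points in one of $n^4$ ways. Let
$N$ be the number of assignments of residues modulo $m$ to the letters for
which all four rows satisfy \eqref{eq:close}. By \eqref{eq:lifts} and
\eqref{eq:four}, it is enough to show that $N\le m^{2h-2}$.

Let $f_r$ be the number of distinct letters of row $r$ that occur in no earlier
row, and $b_r$ the number that occur in no later row. If we fill in the rows in
the order $1,2,3,4$, there are at most $m^{f_r}$ choices at row $r$. In the
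order $4,3,2,1$, there are at most $m^{b_r}$.

An unshared letter of row $r$ contributes $2$ to $f_r+b_r$ and occupies at
least two places in the row. A shared letter of row $r$ contributes at most $1$
and occupies at least one place. Therefore $f_r+b_r\le h$. If equality holds,
pick a shared letter of the row. It must occupy exactly one place there, and be
counted in $f_r$ or in $b_r$. In the corresponding order, \eqref{eq:close}
determines its value from those of the other letters of the row, which saves a
factor $m$.

So for each row we have two bounds, one for each order, whose product is at
most $m^{h-1}$. Multiplying over the rows gives $N\cdot N\le m^{4(h-1)}$, as
required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsd}(i)]
Suppose first that Assumption 3 holds; this covers Assumption 1. In
\eqref{eq:trace} we have $\E X_\pi=O(1)$, and $\E X_\pi=0$ if some label occurs
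exactly once. By \eqref{eq:lifts}, only $O(n^{1+(h-1)/2})$ circuits have fewer
than $h/2$ distinct labels, so these are negligible. In each remaining circuit
every label occurs exactly twice. Then $h=2k$, $\E X_\pi=1$, and $\pi$ lies in
exactly one $\Pi^*(w)$. The other members of $\Pi^*(w)$ have fewer than $k$
distinct labels, and are again negligible. Theorem~\ref{thm:repr} now gives
$\E\beta_h(A_n)\to\beta_h^{(\theta)}$ for every $h$.

By Lemma~\ref{lem:four}, Markov's inequality and the Borel--Cantelli lemma,
almost surely $\beta_h(A_n)\to\beta_h^{(\theta)}$ for every $h$. Moreover,
\eqref{eq:d} and \eqref{eq:p} give
\[
\beta_{2k}^{(\theta)}\le k!\,\lceil\theta\rceil^{k-1}
\le(\lceil\theta\rceil k)^k .
\]
Lemma~\ref{lem:moments} yields both $F_\theta$ and the almost sure convergence.

Now suppose that Assumption 2 holds. For a large integer $K$, let $y_i$ be
$x_i\I(|x_i|\le K)$, centered and scaled to have variance $1$. Then
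$\varepsilon_K:=\E(x_0-y_0)^2\to0$ as $K\to\infty$. Let $A_n'$ be the matrix
\eqref{eq:model} with the bounded input $\{y_i\}$. We have just shown that its
LSD is $F_\theta$.

Weak convergence is metrized by $\rho(F,G)=\sup|\int g\,dF-\int g\,dG|$, the
supremum being over $1$-Lipschitz $g$ with $|g|\le1$. The Hoffman--Wielandt
inequality \cite{HW53} states that
$\sum_i(\lambda_i-\lambda_i')^2\le\tr(A-A')^2$ for real symmetric matrices
$A,A'$ with increasingly ordered eigenvalues $\lambda_i,\lambda_i'$. Each input
variable appears at most $\lceil\theta_n\rceil$ times in a row of $A_n$. So,
using also the Cauchy--Schwarz inequality,
\[
\rho(F^{A_n},F^{A_n'})^2\le\frac1n\tr(A_n-A_n')^2
\le\frac{\lceil\theta_n\rceil}{\theta_n}\cdot
\frac1m\sum_{i=0}^{m-1}(x_i-y_i)^2 .
\]
By the strong law of large numbers and the triangle inequality, almost surely
\[
\limsup_n\rho(F^{A_n},F_\theta)\le\sqrt{(1+1/\theta)\,\varepsilon_K}
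\]
for all large integers $K$. Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsd}(ii)]
Let $t_n\to\theta$ in $(0,\infty)$. By \eqref{eq:p} and Lemma~\ref{lem:limit}
with $U^{(n)}=U$, every moment of $F_{t_n}$ converges to the corresponding
moment of $F_\theta$. Apply Lemma~\ref{lem:moments}.
\end{proof}

The main theorem is proved. We add the verification that \eqref{eq:p} can be
written in the form given in \cite[Theorem~2.1]{BBM15}. For
$\gamma=(\gamma_{ij})\in\Z^k$, indexed by the matches of $w$, define integers
$a_j=a_j^{(\gamma)}$ by
\[
a_i=0\quad\text{for }i\in S,\qquad
a_j=a_{i-1}+a_i-a_{j-1}-\gamma_{ij}\quad\text{for each match }(i,j).
\]

\begin{prop}\label{prop:expand}
Let $\theta\in(0,\infty)$ and
$\mathcal A_\theta=\{0,\pm1,\dots,\pm\lfloor2\theta\rfloor\}$. For every
$w\in\mathcal W_{2k}^{(p)}$,
\begin{multline*}
p_\theta(w)=\theta^{-k-1}\sum_{\gamma\in\mathcal A_\theta^k}
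\int_{(0,\theta)^S}\I\bigl(\ell_{2k}(\nu)+a_{2k}^{(\gamma)}=\nu_0\bigr)\\
\times\prod_{j\in T}\I\bigl(\ell_j(\nu)+a_j^{(\gamma)}\in(0,\theta)\bigr)\,d\nu .
\end{multline*}
\end{prop}

\begin{proof}
If $w$ is not symmetric, then $\nu_0-\ell_{2k}$ is a nonzero form by
\eqref{eq:tele}, and both sides vanish. Let $w$ be symmetric. Where the
integrand is nonzero, all the numbers $z_j=\ell_j(\nu)+a_j$ lie in
$(0,\theta)$, so that $|\gamma_{ij}|=|z_{i-1}+z_i-z_{j-1}-z_j|<2\theta$. We may
therefore sum over all $\gamma\in\Z^k$. By the recursion for $a_j$, this is the
same as summing over all $(a_j)_{j\notin S}\in\Z^k$. The first indicator forces
$a_{2k}=0$. For $j\in T$, the sum over $a_j$ gives $d_\theta(\ell_j(\nu))$ for
almost every $\nu$. The substitution $\nu=\theta u$ now gives \eqref{eq:p}.
\end{proof}

\section{Word limits}\label{sec:words}

Formula \eqref{eq:p} is easy to evaluate when its factors are constant, or when
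each depends on a single coordinate. The first happens for integer $\theta$,
and the second for Catalan words.

A pair-matched word is \emph{Catalan} if repeated removal of two adjacent equal
letters empties it. Such a removal preserves the parity of the other positions,
so Catalan words are symmetric. Put $q=\lfloor\theta\rfloor$,
$\alpha=\theta-q$, and
\[
M_c:=\frac{\alpha(q+1)^{c+1}+(1-\alpha)q^{c+1}}{\theta},\qquad c=0,1,2,\dots
\]
For Catalan words, part (i) below is \cite[Theorem~4.1]{BBM15}.

\begin{theorem}\label{thm:catalan}
Let $\theta\in(0,\infty)$, and let $w\in\mathcal W_{2k}^{(p)}$ be symmetric.

\noindent
(i) There are numbers $A_j^w\ge0$, depending on $\theta$ and with sum $1$, such
that (with $0^0=1$)
\[
p_\theta(w)=\sum_{j=0}^{k-1}A_j^w\,q^j(q+1)^{k-1-j}.
\]

\noindent
(ii) If $w$ is Catalan, then
\[
p_\theta(w)=\prod_{i\in S}M_{c_i},\qquad\text{where }
c_i=\#\{j\in T:\ell_j=\nu_i\}.
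\]
\end{theorem}

\begin{proof}
(i) Each of the $k-1$ factors of $\Phi_w(\theta,U)$ is $q$ or $q+1$. Take
$A_j^w$ to be the probability that exactly $j$ of them equal $q$.

(ii) If $(i,i+1)$ is a match, then $\ell_i=\nu_i$ and $\ell_{i+1}=\ell_{i-1}$.
When these two forms are deleted, the remaining ones satisfy \eqref{eq:forms}
for the shortened word. By induction, every $\ell_j$ is one of the coordinates
$\nu_i$. The coordinates of $U$ are independent, and so
$p_\theta(w)=\prod_{i\in S}\E[d_\theta(\theta U_i)^{c_i}]$. On $(0,\theta)$ the
function $d_\theta$ equals $q+1$ on a set of length $(q+1)\alpha$, and equals
$q$ on the rest, which has length $q(1-\alpha)$. Hence
$\E[d_\theta(\theta U_i)^c]=M_c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:integer}]
For integer $\theta$, \eqref{eq:d} shows that $d_\theta$ is the constant
$\theta$. Each of the $k!$ symmetric words thus has
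$p_\theta(w)=\theta^{k-1}$. Since $\E\mathcal R^{2k}=k!$,
\[
\beta_{2k}^{(\theta)}=k!\,\theta^{k-1}=\E(B\sqrt\theta\,\mathcal R)^{2k}.
\]
The odd moments of both laws vanish, and $F_\theta$ is determined by its
moments.
\end{proof}

\begin{exm}
The symmetric words of length $4$ are $aabb$ and $abba$. Both are Catalan and
have $\#T=1$. As $M_0=1$, for every $\theta\in(0,\infty)$ we get
\[
\beta_4^{(\theta)}=2M_1=\frac2\theta\bigl(\alpha(q+1)^2+(1-\alpha)q^2\bigr),
\]
in agreement with \cite[Example~4.1]{BBM15}.
\end{exm}

\end{document}
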